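# Same Margin, Different Attractors: The Implicit Bias of Sharpness-Aware Minimization on Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the late-phase implicit bias of full-batch $\ell_2$ Sharpness-Aware Minimization (SAM) on smooth $L$-homogeneous networks, for arbitrary separable data and logistic or exponential loss. The perturbation need not be negligible: its radius may be a fixed fraction $r$ of the weight norm. Below an explicit threshold on $r$, sharp at depth two, SAM converges in direction to a KKT point of the *ordinary* max-margin problem. Its perturbation degenerates into a rescaling of the weights. The training loss decays as $t^{-(1-r)^{-L}+o(1)}$, while the worst-case loss that SAM is meant to minimize can diverge. With weight decay and any $r<1$, nondegenerate KKT directions persist as equilibria, and the radius decides which are stable. A direction is stable exactly when its normalized Lagrangian Hessian has no eigenvalue between $1$ and $1/r-1$. This extends the "minor first, major last" phenomenon of Moon, Si and Yun from one example to general datasets and networks. Finally, on a ReLU network, we show that a constant radius can exclude the major features permanently.

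## 1 Introduction

SAM (Foret et al., 2021) is designed to find parameters whose loss stays low under weight perturbations. Near a manifold of finite minimizers, it provably drifts toward flatter points (Bartlett et al., 2023; Wen et al., 2023). Separable classification has no finite minimizer. There, gradient descent (GD) on a homogeneous network approaches the KKT points of a max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). What is the corresponding theorem for SAM?

Moon et al. (2026) studied this question on linear and diagonal networks and found two contrasting behaviors. Asymptotically, $\ell_2$-SAM agrees with GD at depths one and two. They attribute this to the radius $\rho$ becoming negligible as the weights grow. While $\rho$ is comparable to the weights, however, depth-two SAM prefers weak features to strong ones. They analyze this second regime on a single training example and identify the multi-example case as the main technical obstacle.

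We study that regime for arbitrary data and general homogeneous networks. It is also the regime of SAM with weight decay, where $\rho/\|\theta\|$ does not tend to zero. One might expect a non-negligible perturbation to replace the margin by a sharpness-penalized margin. We prove that it does not. Full-batch SAM keeps the KKT directions of GD and changes which of them attract.

### 1.1 Summary of Our Contributions

- **Margin maximization at a non-vanishing radius.** Once the data are separated at large norm, SAM converges in direction to a max-margin KKT point for every radius schedule below an explicit fraction of $\|\theta\|$ (Theorem 3.1). This covers every constant radius, for both the flow and the discrete algorithm. The threshold is sharp at depth two (Proposition 3.2).
- **Collapse of the perturbation.** Outside a vanishing fraction of the time, the ascent point is approximately $(1-r)\theta$. We obtain the exact exponent of the training loss and show that SAM can drive its own min–max objective to infinity.
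- **The stability window.** For every relative radius in $(0,1)$, we determine which nondegenerate KKT directions are stable under weight decay (Theorem 4.1). On diagonal networks this gives a minor-first rule for general datasets (Corollary 4.2).
- **Two contrasts.** Per-example perturbations do displace the KKT directions (Proposition 4.3). On a ReLU network, constant-radius SAM can converge to an arbitrarily small fraction of the margin that GD reaches from the same initialization (Proposition 5.1).

### 1.2 Related Work

**Implicit Bias on Homogeneous Networks.** Soudry et al. (2018) treat linear models. Lyu & Li (2020) prove the KKT theorem using a smoothed margin, and Ji & Telgarsky (2020) prove directional convergence using o-minimality. We borrow both tools. Extensions cover stochastic subgradient descent (Schechtman & Schreuder, 2025) and Adam and Muon (Gronich & Vardi, 2026). In our setting the gradient is evaluated at a point whose relative distance from the iterate does not vanish, so comparison with an unperturbed flow is unavailable.

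**Sharpness-Aware Minimization.** The closest work is Moon et al. (2026). Their asymptotic theorem for depth-two diagonal networks uses a constant radius and assumes both vanishing loss and directional convergence. We derive these two properties from a condition at a single time.

Kim et al. (2023) and Compagnoni et al. (2023) show that SAM can be attracted to saddles of the loss. Theorem 4.1 finds a related mechanism for the constrained, nonsmooth margin problem.

SAM is known to help more when fewer examples share a perturbation (Foret et al., 2021; Andriushchenko & Flammarion, 2022; Baek et al., 2024). Our results give a structural counterpart of this observation in classification. Section 5 uses the fact that the perturbation can switch ReLU units off, which appears in Chen et al. (2023) and Andriushchenko et al. (2023).

## 2 Preliminaries

**Model.** For data $\{(x_i,y_i)\}_{i=1}^N$ and parameters $\theta\in\mathbb R^D$, put $q_i(\theta)=y_if(x_i;\theta)$. Norms are Euclidean unless marked otherwise. Except in Section 5, we assume the following.

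**Assumption 2.1.** Each $q_i$ is positively homogeneous of degree $L\ge1$ and is $C^2$ away from the origin. The $q_i$ are definable in a common o-minimal structure; being semialgebraic suffices.

Examples include diagonal, convolutional and fully connected linear networks, and bias-free networks with activation $z^k$ or $\max(z,0)^3$, at any depth and width.

**Loss and Margin.** Let $\mathcal L(\theta)=\sum_i\ell(q_i(\theta))$, with $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$. Set $h=\log N$ in the first case and $h=N\log 2$ in the second. Write
$$q_{\min}=\min_iq_i,\qquad \gamma(\theta)=q_{\min}(\theta)/\|\theta\|^L .$$

**KKT Directions.** A unit vector $u^*$ with $\gamma^*=\gamma(u^*)>0$ is a *KKT direction* if
$$\sum_{i\in S}p_i^*\nabla q_i(u^*)=L\gamma^*u^*$$
for a probability vector $p^*$ on $S=\{i:q_i(u^*)=\gamma^*\}$. These are the directions of the KKT points of $\min\{\|\theta\|^2:q_{\min}(\theta)\ge1\}$.

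**Optimization Algorithms.** The ascent point is
$$\hat\theta=\theta+\rho\,\nabla\mathcal L(\theta)/\|\nabla\mathcal L(\theta)\|.$$
*Discrete SAM* is $\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\hat\theta_k)$. The *SAM flow* is $\dot\theta=-\nabla\mathcal L(\hat\theta)$, and with weight decay it becomes
$$\dot\theta=-\nabla\mathcal L(\hat\theta)-\lambda\theta. \tag{1}$$
We call $r=\rho/\|\theta\|$ the *relative radius*.

**Diagonal Networks.** The depth-two diagonal network has $f(x)=\langle\beta,x\rangle$ with $\beta=w^{(1)}\odot w^{(2)}\in\mathbb R^d$. In the orthonormal coordinates $\theta^\pm=(w^{(1)}\pm w^{(2)})/\sqrt2$, we have $\beta_j=\frac12\big((\theta_j^+)^2-(\theta_j^-)^2\big)$.

## 3 SAM Below the Critical Radius: Margin Maximization

### 3.1 Asymptotic Behavior

For $\bar r\in[0,1)$, define
$$\kappa=\max_i\max_{\|u\|=1}\lambda_{\max}(\nabla^2q_i(u)),\qquad K=\kappa\,(1-\bar r^2)^{-\max(L-2,0)/2}.$$
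We call $\bar r$ *subcritical at margin $\gamma_0>0$* if
$$\bar rK<(1-\bar r)L\gamma_0. \tag{2}$$
In that case we define $\nu\in(0,\frac12]$ by $1-2\nu=\bar rK/((1-\bar r)L\gamma_0)$. For linear models every $\bar r<1$ is subcritical. At depth two, (2) reads $\bar r<2\gamma_0/(2\gamma_0+\kappa)$.

**Theorem 3.1.** *Let $\bar r$ be subcritical at margin $\gamma_0$. Let $\rho(t,\theta)\ge0$ be continuous, with $\rho\le\bar r\|\theta\|$ whenever $\|\theta\|\ge R_1$. There are constants $R_0,C$ such that every SAM flow with $\gamma(\theta(0))\ge\gamma_0$ and $\|\theta(0)\|\ge R_0$ exists for all time and has properties (a) and (b).*

*(a) The norm diverges, and $\theta(t)/\|\theta(t)\|$ converges to a KKT direction. For all $t'\ge t$,*
$$\gamma(\theta(t'))\ge\gamma(\theta(t))-C\|\theta(t)\|^{-L}.$$

*(b) If $\rho/\|\theta\|\to r_\infty$, then*
$$\mathcal L(\theta(t))=t^{-(1-r_\infty)^{-L}+o(1)}.$$
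*Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that the times in $[0,t]$ with $\|\hat\theta-(1-r_\infty)\theta\|>\varepsilon\|\theta\|$ have measure $O(t^{1-\delta})$.*

*(c) Suppose also that $q_{\min}(u+\epsilon)>0$ whenever $\|u\|=1$, $\gamma(u)\ge\gamma_0$ and $\|\epsilon\|\le\bar r$. Then (a) and (b) hold for discrete SAM with any constant step size $\eta$, with $R_0$ depending on $\eta$.*

The proof is in Appendix B.1. A constant radius meets the radius hypotheses for every $\gamma_0>0$, since $\bar r$ can then be taken arbitrarily small. For growing radii, the threshold (2) cannot be relaxed in general.

**Proposition 3.2.** *Consider the depth-two diagonal network on the example $((\mu_1,\mu_2),+1)$ with $0<\mu_1<\mu_2$, and let $\gamma_0=\mu_1/2$. Condition (2) is $\bar r<\mu_1/(\mu_1+\mu_2)$, and Theorem 3.1(a) fails for every larger $\bar r$.*

### 3.2 Understanding the Effect of the Perturbation

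Even a constant radius shifts the outputs by order $\rho\|\theta\|^{L-1}$, which diverges for $L\ge2$. The examples that dominate the gradient at $\hat\theta$ can therefore differ from those that dominate at $\theta$.

Our proof does not require these two weightings to be close. It uses concavity of the soft minimum to show that the reweighting has a favorable sign, up to an entropy term of order $\|\theta\|^{-L}$ (Lemma A.1). The only opposing effect is the curvature of the network, which (2) controls.

The collapse of the perturbation has a simple interpretation. At a KKT direction, the weighted average of the example gradients is parallel to the weights. A step against that average lowers all margins by the same factor, whereas a worst-case perturbation would single out one example.

### 3.3 Consequences

**SAM Can Fail on Its Own Objective.** Take a linear model with positive examples $(1,0)$ and $(0,B)$, where $B>1$. Let $\rho=r\|\theta\|$ with $(1+B^2)^{-1/2}<r<2^{-1/2}$. Along the direction $(1,1)$, the worst-case loss $\max_{\|\epsilon\|\le\rho}\mathcal L(\theta+\epsilon)$ tends to zero.

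By Theorem 3.1, the SAM flow started far enough along this very direction turns to the unique KKT direction $(B,1)/\sqrt{1+B^2}$. There the perturbation $(0,-\rho)$ gives the second example a negative margin of order $\|\theta\|$. The worst-case loss thus diverges, although the training loss falls faster than $1/t$.

**Diagonal Networks.** For these networks the limit is globally optimal.

**Corollary 3.3.** *Consider a SAM flow as in Theorem 3.1 on the depth-two diagonal network, with constant $\rho$. If $|w_j^{(1)}(0)|\ne|w_j^{(2)}(0)|$ for all $j$, then $\beta(t)$ converges in direction to an $\ell_1$ max-margin classifier.*

**Weight Decay.** The collapse also holds at finite norm, with an explicit error.

**Corollary 3.4.** *Assume (2). Let $\theta$ be an equilibrium of (1) with $\gamma(\theta)\ge\gamma_0$, $\rho\le\bar r\|\theta\|$ and $\nu\gamma_0(1-\bar r)^L\|\theta\|^L\ge2h$. The angle $\varphi$ between $-\nabla\mathcal L(\theta)$ and $\theta$ is acute and satisfies*
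$$\tan^2\varphi\le\frac{h}{\nu(1-\bar r)^{L-1}q_{\min}(\theta)}.$$

Equilibria of GD with weight decay have $\varphi=0$. Hence large-margin equilibria of SAM nearly satisfy the same condition, even when $\rho$ is of order $\|\theta\|$. Appendix B.2 proves Proposition 3.2 and both corollaries.

## 4 SAM at Any Radius: The Stability Window

### 4.1 General Homogeneous Networks

We now drop condition (2). Call a KKT direction *regular* if the vectors $g_i=\nabla q_i(u^*)$, $i\in S$, are linearly independent and all $p_i^*>0$. Let $T$ be the orthogonal complement of their span, with orthogonal projector $\Pi_T$. Define the symmetric operator
$$M=\frac1{L\gamma^*}\,\Pi_T\sum_{i\in S}p_i^*\nabla^2q_i(u^*)\Big|_T .$$
By the standard second-order conditions, $u^*$ is a strict local maximizer of the margin if all eigenvalues of $M$ are below $1$. An eigenvalue above $1$ gives a direction of improvement.

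**Theorem 4.1.** *Let $u^*$ be a regular KKT direction and let $r\in(0,1)$. Suppose that neither $1$ nor $1/r-1$ is an eigenvalue of $M$. For every sufficiently large $R$ there is $\lambda>0$ such that (1), with constant radius $\rho=rR$, has an equilibrium $\theta_R$ of norm $R$ satisfying*
$$\theta_R/R=u^*+O(R^{-L}),\qquad \hat\theta_R/R=(1-r)u^*+O(R^{-L}).$$
*This equilibrium is hyperbolic. Its unstable dimension equals the number of eigenvalues of $M$, counted with multiplicity, that lie strictly between $1$ and $1/r-1$.*

The proof, in Appendix C.1, shows that an eigenvalue $m$ of $M$ produces the growth rate
$$\lambda\left(\frac{(m-1)(1-r-rm)}{1-r}+o(1)\right), \tag{3}$$
and that all other modes contract. There are three regimes.

- **Regime 1 ($r<1/2$).** Nondegenerate local maximizers of the margin remain stable. A saddle also becomes stable if all its improving directions are *too strong*, meaning $m>1/r-1$.
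- **Regime 2 ($r=1/2$).** The window is empty, so every direction covered by the theorem is stable.
- **Regime 3 ($r>1/2$).** The window lies below $1$, so every unstable mode is a direction of decreasing margin.

### 4.2 Minor First on General Datasets

Consider the depth-two diagonal network. Call $\beta$ a *vertex* if the following conditions hold, where $J$ is its support.

- We have $\min_iy_i\langle\beta,x_i\rangle=1$, attained on a set $S$ with $|S|=|J|$.
- The matrix $(y_ix_{ij})_{i\in S,j\in J}$ is invertible.
- The solution $\omega$ of $\sum_{i\in S}\omega_iy_ix_{ij}=\operatorname{sign}\beta_j$, $j\in J$, is positive.

Vertices are the nondegenerate $\ell_1$ max-margin classifiers restricted to a subset of features. Give each unused feature $k$ the *score*
$$m_k=\Big|\sum_{i\in S}\omega_iy_ix_{ik}\Big|.$$
By linear programming duality, adding feature $k$ improves the margin exactly when $m_k>1$.

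**Corollary 4.2.** *The minimum-norm parameters of a vertex define a regular KKT direction. If no score equals $1$ or $R/\rho-1$, the equilibrium of Theorem 4.1 is stable if and only if no score lies strictly between these two numbers.*

Thus, as $R/\rho$ increases past $2$, the first feature to destabilize a vertex is the improving feature with the *smallest* score.

For a single example $(\mu,+1)$ with $0<\mu_1<\dots<\mu_d$, the vertex using feature $j$ has scores $\mu_k/\mu_j$. Set $\mu_0=0$ and $\mu_{d+1}=\infty$. Apart from the excluded ties, this vertex is stable exactly when
$$\frac{\mu_{j-1}+\mu_j}{2}<\frac{\mu_jR}{2\rho}<\frac{\mu_j+\mu_{j+1}}2 .$$
The middle term is the quantity $m_{\rm c}$ of Moon et al. (2026), evaluated at that vertex. The features that they observe in transient succession are therefore attractors under weight decay, ordered from minor to major by $R/\rho$.

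### 4.3 Per-Example Perturbations

In per-example SAM, the gradient of the $i$th loss is evaluated at $\theta-\rho\nabla q_i(\theta)/\|\nabla q_i(\theta)\|$. The persistence of KKT directions then fails.

**Proposition 4.3.** *Let $u^*$ be regular, and suppose the norms $\|g_i\|$, $i\in S$, are not all equal. For every sufficiently small $r>0$, no sequence of equilibria of per-example SAM with weight decay satisfies $\rho=r\|\theta\|$, $\|\theta\|\to\infty$ and $\theta/\|\theta\|\to u^*$.*

Appendix C.2 proves Corollary 4.2 and Proposition 4.3.

## 5 SAM on a ReLU Network: A Permanent Bias

For smooth networks, the window expands to $(1,\infty)$ as $r\to0$. A convex kink resembles an infinite eigenvalue, which the window never reaches. This suggests that a constant radius can have a lasting effect on ReLU networks. We confirm it in an example.

Take a two-layer convolutional ReLU network with one filter, both layers trained, and one positive example with patches $\pm\mu_je_j$. Assume $\mu_j>0$ and $\|\mu\|=1$. Its output is
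$$q(\theta)=\theta_0F,\qquad F=\sum_{j=1}^d\mu_j|\theta_j|.$$
We take the derivative of $|\cdot|$ at zero to be $1$, and write $z_j=|\theta_j|/\mu_j$.

**Proposition 5.1.** *Fix $\rho>0$ and a nonempty $J\subseteq\{1,\dots,d\}$. Suppose that initially $\theta_0>\max(2\rho,F)$, that $z_j>\rho$ for $j\in J$, and that $z_j<\rho/2$ for $j\notin J$. Let $F_0=\sum_{j\in J}\mu_j^2(z_j-\rho)$ at initialization, and let $\eta\le\min(1/5,\rho F_0/2)$.*

*Then discrete SAM converges in direction to a network that uses only the features in $J$ and has normalized margin $\|\mu_J\|/2$. GD from the same initialization uses all features and reaches margin $1/2$.*

For the initialization $|\theta_j|=\alpha$, with no $\mu_j$ in $[\alpha/\rho,2\alpha/\rho]$, the surviving set is $J=\{j:\mu_j<\alpha/\rho\}$. It consists of the minor features. The proof is in Appendix D.

## 6 Conclusion

On smooth homogeneous networks, the agreement between SAM and GD does not depend on the perturbation becoming negligible. Below the critical radius, a shared perturbation collapses into a rescaling, and SAM converges to a KKT direction of the ordinary margin. At general radii, a spectral window determines which nondegenerate KKT directions attract, and the preference for minor features is one instance of this rule.

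The results concern the phase after separation. Theorem 4.1 is local and excludes degenerate directions, including those created by continuous symmetries. The global dynamics above the critical radius and a general theory for ReLU networks remain open.

## Appendix A: Core Lemma for SAM on Homogeneous Networks

**The Soft Minimum.** Let $\mathcal A$ be the family of singletons of $\{1,\dots,N\}$ for the exponential loss, and the family of nonempty subsets for the logistic loss. Put
$$\pi(z)=-\log\sum_{I\in\mathcal A}\exp\Big(-\sum_{i\in I}z_i\Big).$$
Then $\sum_i\ell(z_i)=\ell(\pi(z))$. For the logistic loss, this follows by expanding $\prod_i(1+e^{-z_i})$. The function $\pi$ is concave and has a Lipschitz gradient.

Write $p=\nabla\pi(z)$, $|p|=\sum_ip_i$ and $H=\langle p,z\rangle-\pi(z)$. Under the Gibbs distribution on $\mathcal A$, $p_i$ is the probability that $i\in I$, and $H$ is the entropy. Consequently
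$$p_i>0,\qquad 1\le|p|\le N,\qquad 0\le H\le h,\qquad \pi(z)\le\min_iz_i. \tag{4}$$
Also, $\pi(z)\ge\min_iz_i-h$ when $z\ge0$. If $p',H'$ correspond to another point $z'$, concavity gives $\pi(z)\le\langle p',z\rangle-H'$, that is,
$$\langle p'-p,z\rangle\ge H'-H. \tag{5}$$

**Polar Form of SAM.** Suppose $\gamma=\gamma(\theta)>0$. Write $\theta=Ru$ with $\|u\|=1$, and let $\tau=R^{-L}$. Let $p,H$ correspond to $q(\theta)$, and decompose
$$v=\sum_ip_i\nabla q_i(u)=au+w,\qquad w\perp u,\qquad n=\|v\|.$$
Euler's identity gives $a=L\langle p,q(u)\rangle\ge L|p|\gamma$. Since $\hat\theta=R(u-rv/n)$, we have
$$\hat\theta=Rc\,\hat u,\qquad \hat u=u-bw,\qquad c=1-\frac{ra}n,\qquad b=\frac r{nc}.$$
The vector $\hat u$ need not have unit length. From $n\ge a$, and by maximizing over $a/n\in[0,1]$,
$$1-r\le c\le1,\qquad b\le\frac r{(1-r)a},\qquad b\|w\|\le\frac r{\sqrt{1-r^2}}. \tag{6}$$
Let $\hat p,\hat H,\hat\pi$ correspond to $q(\hat\theta)$, and put $\hat v=\sum_i\hat p_i\nabla q_i(\hat u)$. Then
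$$-\nabla\mathcal L(\hat\theta)=|\ell'(\hat\pi)|(cR)^{L-1}\hat v.$$
In the lemma below, $C$ and $\nu'$ denote positive constants depending only on the network, the data, $\gamma_0$ and $\bar r$.

**Lemma A.1.** *Assume (2), $\gamma\ge\gamma_0$, $r\le\bar r$ and $2h\tau\le\nu\gamma_0(1-\bar r)^L$. Then:*

1. $\langle w,\hat v\rangle\ge\nu\|w\|^2-hL(1-\bar r)^{1-L}a\tau$.
2. $\langle u,\hat v\rangle\ge L\gamma-(L-1)b\langle w,\hat v\rangle-C\|w\|^2$.
3. $\langle\hat p,q(\hat u)\rangle\le\gamma+C\tau$.
4. $q_{\min}(c\hat u)\le(1-r)^L(\gamma+h\tau)-\nu'r\|w\|^2$.

*Proof.* The case $r=0$ follows directly from (4), so assume $b>0$. Put $\delta=q(u)-q(\hat u)\in\mathbb R^N$ and $e=Kb^2\|w\|^2/2$.

**Step 1: Curvature.** Euler's identity gives $K\ge\kappa\ge L(L-1)\gamma_0\ge0$. Together with (2), this implies $\bar rL<1$. Hence (2) and (6) give
$$|p|e\le(\tfrac12-\nu)b\|w\|^2,\qquad e\le\gamma_0/2. \tag{7}$$
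On the segment from $u$ to $\hat u$, the norm lies in $[1,(1-\bar r^2)^{-1/2}]$, so $\nabla^2q_i\preceq KI$ there. Taylor expansion from each endpoint yields
$$b\langle\nabla q_i(u),w\rangle-e\le\delta_i\le b\langle\nabla q_i(\hat u),w\rangle+e.$$
Weight the left inequality by $p$ and the right one by $\hat p$:
$$\langle p,\delta\rangle\ge(\tfrac12+\nu)b\|w\|^2,\qquad b\langle w,\hat v\rangle\ge\langle\hat p,\delta\rangle-|\hat p|e. \tag{8}$$

**Step 2: Reweighting.** Applying (5) in both directions gives
$$\langle\hat p-p,q(u)\rangle\ge\tau(\hat H-H),\qquad \langle p-\hat p,q(\hat u)\rangle\ge\tau c^{-L}(H-\hat H). \tag{9}$$
Since $1-c=abc$, we have $c^{-L}-1\le Lc^{1-L}ab$. Adding the inequalities in (9) therefore gives
$$\langle\hat p-p,\delta\rangle\ge-hLc^{1-L}ab\tau. \tag{10}$$

If $|\hat p|\le1+2\nu$, then $|\hat p|e\le b\|w\|^2/2$ by (7). Claim 1 follows from (8) and (10) after dividing by $b$.

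If $|\hat p|>1+2\nu$, use (4) to replace the first inequality in (9) by $\langle\hat p-p,q(u)\rangle\ge(|\hat p|-1)\gamma-h\tau$. By (7) and the assumption on $\tau$,
$$\langle\hat p-p,\delta\rangle\ge(|\hat p|-1)\gamma_0-2h\tau c^{-L}\ge(|\hat p|-1)e.$$
Now (7) and (8) give $b\langle w,\hat v\rangle\ge\langle p,\delta\rangle-e\ge2\nu b\|w\|^2$. This proves Claim 1 in both cases.

**Step 3: Radial motion.** Euler's identity at $\hat u$ gives
$$\langle u,\hat v\rangle=L\langle\hat p,q(\hat u)\rangle+b\langle w,\hat v\rangle. \tag{11}$$
Substitute $q(\hat u)=q(u)-\delta$, and use $\langle\hat p,q(u)\rangle\ge\gamma$ and (8). This proves Claim 2.

**Step 4: The perturbed margin.** By (8),
$$|p|\,q_{\min}(\hat u)\le a/L-(\tfrac12+\nu)b\|w\|^2. \tag{12}$$
By (4), $a/L\le\gamma+h\tau$ and $\langle\hat p,q(\hat u)\rangle\le q_{\min}(\hat u)+h\tau c^{-L}$. Claim 3 follows.

Finally, $(1-r)/c=1-b(n-a)$ and $\|w\|^2=n^2-a^2\ge2a(n-a)$. Bernoulli's inequality gives
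$$\frac aL-\frac{b\|w\|^2}2\le\frac aL\big(1-Lb(n-a)\big)\le\frac aL\Big(\frac{1-r}c\Big)^L.$$
Multiply (12) by $c^L/|p|$ and use $b\ge r/n\ge r/C$ to obtain Claim 4. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3.1

Choose $\gamma_1\in(0,\gamma_0)$ at which $\bar r$ is still subcritical, and apply Lemma A.1 with $\gamma_1$ in place of $\gamma_0$. We work in the region $\Omega=\{\gamma>\gamma_1,\ \tau<\tau_1\}$. Here $\tau_1\le1$ is small enough that the lemma applies and $R>R_1$. Constants $C$ do not depend on $\tau_1$.

Rescale time by $ds/dt=|\ell'(\hat\pi)|c^{L-1}R^{L-2}$. With primes denoting derivatives in $s$,
$$u'=\hat v-\langle u,\hat v\rangle u,\qquad(\log R)'=\langle u,\hat v\rangle.$$
Both $\hat v$ and $b$ are bounded in $\Omega$.

The smoothed margin $\tilde\gamma=\tau\pi(q(u)/\tau)$ lies in $[\gamma-h\tau,\gamma]$ and satisfies
$$\tilde\gamma'=\langle w,\hat v\rangle+L\tau H\langle u,\hat v\rangle.$$
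Set $Q=\langle w,\hat v\rangle+C_0\tau$ with $C_0$ large. Claims 1 and 2 give
$$Q\ge\nu\|w\|^2+\tau,\qquad|\tilde\gamma'-Q|\le C\tau,\qquad(\log R)'\ge L\gamma-CQ. \tag{13}$$

**Step 1: The trajectory stays in $\Omega$.** Let $s_0\le s$ precede the first exit. Since $\tilde\gamma$ is bounded, $\int_{s_0}^sQ\le C+C\tau_1(s-s_0)$. For small $\tau_1$, it follows that
$$\log R(s)-\log R(s_0)\ge\gamma_1(s-s_0)/2-C.$$
Put $\chi(s)=e^{-\gamma_1s/2}$. The last bound, followed by integration of $\tilde\gamma'\ge-C\tau$, gives
$$\tau(s)\le C\tau(s_0)\chi(s-s_0),\qquad\gamma(s)\ge\gamma(s_0)-C\tau(s_0). \tag{14}$$
For large $R_0$, these bounds keep the trajectory away from the boundary of $\Omega$.

On bounded $s$-intervals the trajectory stays in a compact set, where $ds/dt$ is bounded above and below. It therefore extends to all $s\ge0$, and $R\to\infty$. By (13) and (14), $\tilde\gamma$ and $\gamma$ converge to some $\gamma^*>0$, and $\int_0^\infty Q<\infty$.

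In particular, $\|w\|$ is below any given constant outside a set of finite $s$-measure. When $\|w\|$ is small, $\hat\pi\ge(1-\bar r)^L\gamma_1R^L/2-h$, so $dt/ds\ge1$ for large $R$. Hence $t\to\infty$ as well.

**Step 2: Displacement over unit intervals.** Define
$$E(s)=\int_s^\infty(Q+\chi),\qquad E_k=E(k),\qquad\Delta_k=E_k-E_{k+1}.$$
By (13) and (14), $|E-(\gamma^*-\tilde\gamma)|\le C\chi$. On $[k,k+1]$, both $\tau$ and $\chi$ are at most $C\Delta_k$.

Fix $z=u(k)$. For $s\in[k,k+1]$,
$$\tfrac12(\|u-z\|^2)'=\langle\hat v,\hat u-z\rangle+b\langle\hat v,w\rangle-\tfrac12\langle u,\hat v\rangle\|u-z\|^2.$$
On a compact shell around the unit sphere, the first-order Taylor remainder of $q_i$ is at most $C$ times the squared distance. Using Claim 3 and $\langle\hat p,q(z)\rangle\ge\gamma(z)$, we get
$$\langle\hat v,\hat u-z\rangle\le\langle\hat p,q(\hat u)-q(z)\rangle+C\|\hat u-z\|^2\le\gamma(u)-\gamma(z)+C\big(\tau+\|w\|^2+\|u-z\|^2\big).$$
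Moreover, $\gamma(u)-\gamma(z)\le C\Delta_k$ by (13). Thus $(\|u-z\|^2)'\le C(\Delta_k+Q+\|u-z\|^2)$, and Grönwall's inequality gives
$$\sup_{s\in[k,k+1]}\|u(s)-u(k)\|\le C\sqrt{\Delta_k}. \tag{15}$$

**Step 3: Directional convergence.** We use the inequality of Kurdyka (1998). If $\Phi$ is $C^1$ and definable on a bounded open set, there is a positive, increasing, definable $C^1$ function $\psi$ on some interval $(0,\varepsilon_0)$ such that
$$\psi'(|\Phi-\gamma^*|)\,\|\nabla\Phi\|\ge1\quad\text{whenever }0<|\Phi-\gamma^*|<\varepsilon_0.$$
We may take $\psi$ concave. Indeed, $\psi'$ is monotone near zero, and if it is nondecreasing, a linear function can replace $\psi$.

Apply this to the Lagrangian
$$\Phi(u,\xi)=\sum_i\xi_i^2q_i(u)$$
on the product of unit spheres, extended to a neighborhood by normalizing each argument. At $\xi_i=\sqrt{p_i/|p|}$, (4) gives $0\le\Phi-\gamma\le h\tau$. Since the variance of the $q_i$ under the weights $\xi_i^2$ is at most $\sum_i\xi_i^2(q_i-\gamma)^2\le C(\Phi-\gamma)$,
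$$\|\nabla\Phi\|^2=\frac{\|w\|^2}{|p|^2}+4\sum_i\xi_i^2(q_i-\Phi)^2\le\|w\|^2+C\tau\le CQ.$$

Choose $s_k\in[k,k+1]$ with $Q(s_k)\le\Delta_k$. At that time,
$$E_{k+1}\le E(s_k)\le|\Phi-\gamma^*|+C\Delta_k.$$
So either $E_{k+1}\le2C\Delta_k$, or $|\Phi-\gamma^*|\ge E_{k+1}/2$. In the second case, Kurdyka's inequality gives $C\psi'(E_{k+1}/2)\sqrt{\Delta_k}\ge1$ for large $k$.

In both cases, the concave function $\Psi(E)=C'(\psi(E/2)+\sqrt E)$, with $C'$ large, satisfies $\Psi'(E_{k+1})\sqrt{\Delta_k}\ge1$. As in Attouch & Bolte (2009), it follows that
$$2\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}+\frac{\Delta_{k+1}}{\sqrt{\Delta_k}}\le\sqrt{\Delta_k}+\Psi(E_{k+1})-\Psi(E_{k+2}).$$
Summing gives $\sum_k\sqrt{\Delta_k}<\infty$. By (15), $u$ converges to some $u^*$.

Along $s_k$ we have $w\to0$ and $\Phi-\gamma\to0$. Any limit point of $p/|p|$ along these times is therefore a KKT multiplier for $u^*$. Together with (14), this proves (a).

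**Step 4: Returning to the original time.** Let $A=(1-r_\infty)^L\gamma^*$. We have
$$\frac{dt}{ds}=\frac{c^{1-L}R^{2-L}}{|\ell'(\hat\pi)|},\qquad e^{\hat\pi}\le\frac1{|\ell'(\hat\pi)|}\le1+e^{\hat\pi}.$$
Claim 4 gives
$$\hat\pi\le\big(A-\nu'r_\infty\|w\|^2+o(1)\big)R^L. \tag{16}$$
By (13) and the integrability of $Q$, $\sup_{s'\le s}R(s')=(1+o(1))R(s)$. Also $s=O(\log R)$. Integrating $dt/ds$ gives $\log t\le(A+o(1))R^L$.

For the reverse bound, fix $\sigma\in(0,1)$. Since $\int_{s-\sigma}^s\|w\|^2\to0$, we have $\|w\|=o(1)$ on at least half of $[s-\sigma,s]$. On that set $c\hat u\to(1-r_\infty)u^*$, so
$$\hat\pi\ge(A-o(1))e^{-C\sigma}R(s)^L.$$
Integrate over this set, let $s\to\infty$, and then let $\sigma\to0$. We obtain $\log t=(A+o(1))R^L$. The loss exponent follows because $-\log\mathcal L=(\gamma^*+o(1))R^L$.

Next,
$$\|\hat\theta-(1-r_\infty)\theta\|/R\le|r-r_\infty|+Cr\|w\|.$$
If $r_\infty=0$, this tends to zero. If $r_\infty>0$, then (16) shows that the original time spent with $\|w\|\ge\varepsilon'$ is at most
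$$\exp\Big(\big(\max(A-\nu'r_\infty\varepsilon'^2,0)+o(1)\big)R^L\Big)=O(t^{1-\delta})$$
for some $\delta>0$. This proves (b).

**Step 5: Discrete SAM.** By compactness, we can choose $\gamma_1$ close enough to $\gamma_0$ that the hypothesis of (c) gives $q_{\min}(\hat\theta)\ge c_0R^L$ throughout $\Omega$, for some $c_0>0$. Each step then has relative length at most $C\eta R^{L-2}e^{-c_0R^L}$. This is at most $\tau^2$ when $\tau_1$ is small.

Interpolate the iterates linearly, and choose $s$ so that $d\theta/ds=R\hat v_k$ during step $k$. Within a step, $u$ and $\log R$ change by $O(\tau^2)$, so $q(\theta)$ changes by $O(\tau)$. Since $\nabla\pi$ is Lipschitz, $p$ and $v$ also change by $O(\tau)$.

Freezing $p,w,b,c,\hat u,\hat p,\hat v$ at the last iterate therefore changes (13) and the estimates of Steps 2 and 3 by $O(\tau)$. These errors are absorbed by enlarging the constants. The formula for $dt/ds$ changes by a bounded factor. Steps 1–4 now apply as written. ∎

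### B.2 Proofs of Proposition 3.2 and Corollaries 3.3 and 3.4

**Proposition 3.2.** Here $K=\kappa=\mu_2$, which gives the stated form of (2). For any larger $\bar r$, choose $r\le\bar r$ with $\mu_1<r(\mu_1+\mu_2)<\mu_2$, and set $\rho=r\|\theta\|$.

Take a unit vector $u$ with $u^-=0$ and $\|\mu\odot u^+\|=r(\mu_1+\mu_2)$. Both entries of $u^+$ are nonzero, so $\gamma(u)>\gamma_0$ and $u$ is not a KKT direction. Up to a common positive factor, the velocity of $\theta_j^+$ is
$$\mu_j\Big(1-\frac{\mu_j}{\mu_1+\mu_2}\Big)u_j^+=\frac{\mu_1\mu_2}{\mu_1+\mu_2}\,u_j^+.$$
The flow therefore stays on the ray through $u$, whatever its initial norm. ∎

**Corollary 3.3.** Index the $2d$ coordinates $\theta^\pm$ by $j$, and write $q_i=\frac12\sum_jz_{ij}\theta_j^2$. By assumption, none of these coordinates is initially zero. Since $w_j=u_j(\sum_ip_iz_{ij}-a)$,
$$(\log|\theta_j|)'=\sum_i\hat p_iz_{ij}+O(b),\qquad b\to0.$$
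By (11) and Claim 3, $(\log R)'\le2\gamma^*+o(1)$.

Let $\bar p$ be a limit point of $s^{-1}\int_0^s\hat p$, so that $|\bar p|\ge1$. Because $|\theta_j|\le R$, we obtain $\sum_i\bar p_iz_{ij}\le2\gamma^*$ for every $j$. Every unit vector $u$ with positive margin then satisfies
$$\gamma(u)\le\langle\bar p,q(u)\rangle\le\gamma^*.$$
Thus $u^*$ is a global maximizer. The minimum of $\|\theta\|^2$ over parameters representing $\beta$ is $2\|\beta\|_1$, so $\beta(u^*)$ maximizes the $\ell_1$ margin. ∎

**Corollary 3.4.** At an equilibrium, $\hat v$ is parallel to $u$, so $\langle w,\hat v\rangle=0$. Apply Claim 1 of Lemma A.1, together with $\tan\varphi=\|w\|/a$ and $a\ge L\tau q_{\min}(\theta)>0$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Set $a=L\gamma^*$ and $k=(1-r)^{L-1}$, and let $P$ project onto $(u^*)^\perp$. Euler's identity gives $\langle g_i,u^*\rangle=a$ for all $i\in S$. Hence we have the orthogonal decomposition
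$$\mathbb R^D=T\oplus U\oplus\mathbb Ru^*,\qquad U=\operatorname{span}\{g_i-g_j:i,j\in S\}.$$
The symmetric matrix $G=a^{-1}\sum_{i\in S}p_i^*g_ig_i^\top$ has kernel $T$ and satisfies $Gu^*=au^*$. It therefore restricts to a positive definite operator $G_U$ on $U$.

Let $\tau=R^{-L}$. Call a term *flat* if it and its first derivatives are $O(e^{-c_0/\tau})$ for some $c_0>0$. Flat terms extend by zero to $C^1$ functions for $\tau\le0$.

**Step 1: The equilibrium equations.** Introduce a level $\alpha$ near $\gamma^*$. In this appendix the weights are normalized as
$$p_i=e^{\alpha/\tau}|\ell'(q_i(u)/\tau)|,\qquad\sum_{i\in S}p_i=1.$$
For $u$ near $u^*$, the weights outside $S$ are flat. For $i\in S$, we treat $p_i$ as an unknown and rewrite its defining relation as
$$q_i(u)-\alpha+\tau\log p_i=\text{flat}. \tag{17}$$
The right side is zero for the exponential loss and $\tau\log(1-p_ie^{-\alpha/\tau})$ for the logistic loss.

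Put $v=\sum_ip_i\nabla q_i(u)$ and $y=u-rv/\|v\|$, so that $\hat\theta=Ry$. Define $\hat\alpha$ and $\hat p$ in the same way at $y$. The remaining equations are
$$q_i(y)-\hat\alpha+\tau\log\hat p_i=\text{flat}\quad(i\in S),\qquad\sum_{i\in S}\hat p_i=1, \tag{18}$$
$$\sum_i\hat p_i\nabla q_i(y)=\zeta u,\qquad\|u\|=1. \tag{19}$$
A solution with $\tau>0$ is an equilibrium of (1) for $\lambda=\zeta e^{-\hat\alpha/\tau}R^{L-2}$.

This is a square $C^1$ system in $(u,p,\alpha,\hat p,\hat\alpha,\zeta)$. At $\tau=0$ it has the solution
$$u=u^*,\quad p=\hat p=p^*,\quad\alpha=\gamma^*,\quad\hat\alpha=(1-r)^L\gamma^*,\quad\zeta=ka.$$

**Step 2: Existence.** Consider a vector in the kernel of the linearization at this solution. We have $\delta u\perp u^*$, and (17) gives $\langle g_i,\delta u\rangle=\delta\alpha$ for $i\in S$. Averaging with $p^*$ yields $\delta\alpha=0$, so $\delta u\in T$.

Likewise, $\delta y=\delta u-rP\delta v/a$ is orthogonal to $u^*$. By (18), $\delta\hat\alpha=0$ and $\delta y\in T$. Projecting the formula for $\delta y$ and the linearization of (19) onto $T$ gives
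$$\delta y=(I-rM)\delta u,\qquad M\delta y=(1-r)\delta u.$$
Therefore $(M-I)\big((1-r)I-rM\big)\delta u=0$. The spectral assumption forces $\delta u=\delta y=0$.

Now $P\delta v=0$, while $\delta v=\sum_{i\in S}\delta p_i\,g_i\in U$. Linear independence gives $\delta p=0$. Similarly, $k\sum_{i\in S}\delta\hat p_i\,g_i=\delta\zeta\,u^*$ gives $\delta\hat p=0$ and $\delta\zeta=0$.

The kernel is trivial. By the implicit function theorem, there is a branch of solutions along which all unknowns are within $O(\tau)$ of their limiting values. This proves existence and the two estimates.

**Step 3: The Jacobian.** With $\rho$ and $\lambda$ held fixed, the Jacobian of (1) is $\lambda(\hat XY-I)$, where
$$\hat X=-\frac{\nabla^2\mathcal L(\hat\theta)}\lambda,\qquad Y=I-rP_vX,\qquad X=-\frac{R\,\nabla^2\mathcal L(\theta)}{\|\nabla\mathcal L(\theta)\|},$$
and $P_v$ projects onto $v^\perp$. Up to exponentially small terms,
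$$X=\frac1{\|v\|}\sum_{i\in S}p_i\Big(\nabla^2q_i(u)-\tau^{-1}\nabla q_i(u)\nabla q_i(u)^\top\Big).$$
The same formula with $(y,\hat p,\zeta)$ in place of $(u,p,\|v\|)$ gives $\hat X$. By Step 2,
$$X=-G/\tau+O(1),\qquad\hat X=-kG/\tau+O(1),\qquad P_v=P+O(\tau).$$
Since $\Pi_T\nabla q_i=O(\tau)$ at both $u$ and $y$, the $(T,T)$ blocks of $X$ and $\hat X$ converge to $M$ and $M/(1-r)$, respectively.

Use the block order $(T,U,u^*)$. Let $\tilde X=\operatorname{diag}(I,\tau I,\tau)\hat X$ and $\tilde Y=Y\operatorname{diag}(I,\tau I,1)$. Both matrices are bounded. For the last column of $\tilde Y$, this uses $P_vGu^*=aP_vu^*=O(\tau)$.

Every sequence $\tau\to0$ thus has a subsequence along which
$$\tilde X\to\begin{pmatrix}\frac M{1-r}&B_1&B_2\\0&-kG_U&0\\0&0&-ka\end{pmatrix},\qquad
\tilde Y\to\begin{pmatrix}I-rM&0&F_1\\F_2&rG_U&F_3\\0&0&1\end{pmatrix}$$
for some blocks $B_i,F_i$. The last row of the second limit follows from $P_vu^*=O(\tau)$ and $\langle u^*,P_vu^*\rangle=O(\tau^2)$.

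With $W=M(I-rM)/(1-r)$, the product of these limits is
$$\begin{pmatrix}W+B_1F_2&rB_1G_U&*\\-kG_UF_2&-krG_U^2&*\\0&0&-ka\end{pmatrix}.$$
Eliminating the $U$ block cancels $B_1F_2$, so the Schur complement on $T$ is exactly $W$.

**Step 4: The three time scales.** The eigenvalues $z$ of $\hat XY$ are the roots of
$$\det\big(\tilde X\tilde Y-z\operatorname{diag}(I,\tau^2I,\tau)\big).$$
Under each substitution below, and after multiplication by a power of $\tau$, this polynomial converges to a nonzero constant times the listed limit.

| Substitution | Limit |
|---|---|
| $z=x$ | $\det(W-xI)$ |
| $z=x/\tau$ | $x^{\dim T}(x+ka)$ |
| $z=x/\tau^2$ | $x^{\dim T+1}\det(xI+krG_U^2)$ |

By Hurwitz's theorem, $\dim T$ eigenvalues converge to those of $W$. One eigenvalue is asymptotic to $-ka/\tau$. Another $\dim U$ are asymptotic to the eigenvalues of $-krG_U^2/\tau^2$. This accounts for all $D$ eigenvalues, and the limits do not depend on the subsequence.

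The last two groups have negative real part. The eigenvalues of $W-I$ are $(m-1)(1-r-rm)/(1-r)$, which gives (3). They are nonzero by assumption, and positive exactly when $m$ lies strictly between $1$ and $1/r-1$. ∎

### C.2 Proofs of Corollary 4.2 and Proposition 4.3

**Corollary 4.2.** A minimum-norm representation of $\beta$ has $|\theta_j^{\operatorname{sign}\beta_j}|=\sqrt{2|\beta_j|}$ for $j\in J$, with all other coordinates zero. The definition of $\omega$ gives $\sum_{i\in S}\omega_i\nabla q_i(\theta)=\theta$.

By invertibility, these gradients form a basis of the span of the nonzero coordinates. The direction is therefore regular, and $T$ is spanned by the zero coordinates.

On $T$, we have $M=\sum_{i\in S}\omega_i\nabla^2q_i$, which is diagonal. Its eigenvalues are $-1$ for each $j\in J$ and $\pm m_k$ for each $k\notin J$. The window lies in $(0,\infty)$, so only the scores matter, and Theorem 4.1 applies. ∎

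**Proposition 4.3.** Write $g_i=\nabla q_i(u^*)$ for all $i$. These vectors are nonzero by Euler's identity. Let $u_i=u^*-rg_i/\|g_i\|$, so that
$$q_i(u_i)=q_i(u^*)-r\|g_i\|+O(r^2).$$
Choose $j\in S$ with the smallest $\|g_j\|$. For small $r>0$, all the values $q_i(u_i)$ are positive, and their minimizers lie in $S\setminus\{j\}$.

Suppose a sequence as in the statement exists. Along a subsequence, the normalized loss weights converge to a probability vector $\bar p$ supported on these minimizers. The equilibrium condition gives $P\sum_i\bar p_i\nabla q_i(u_i)=0$, and hence $\|P\sum_i\bar p_ig_i\|=O(r)$.

By regularity, $P\sum_ip_ig_i$ vanishes on the simplex over $S$ only at the interior point $p^*$. Its norm is therefore bounded below on the face $p_j=0$. This is a contradiction for small $r$. ∎

## Appendix D: Proof of Proposition 5.1

We show by induction that $\theta_0$ increases, that $z_j$ increases for $j\in J$, and that
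$$F\le1.7\,\theta_0,\qquad z_j<\rho/2\quad(j\notin J).$$

**Step 1: One update.** The gradient of $q$ has norm $n=\sqrt{F^2+\theta_0^2}$. Under the induction hypothesis, the threshold $b=\rho\theta_0/n$ lies in $(\rho/2,\rho]$. The ascent point is
$$\hat\theta_0=\theta_0-\rho F/n\in[\theta_0-\rho,\theta_0],\qquad\hat\theta_j=\operatorname{sign}(\theta_j)\,\mu_j(z_j-b).$$
Thus $\hat F=\sum_j\mu_j^2|z_j-b|$ satisfies $\hat F\ge F_0$ and $|\hat F-F|\le\rho$.

Put $\delta=\eta|\ell'(\hat\theta_0\hat F)|\le\eta e^{-\hat\theta_0\hat F}$ and $\sigma=\delta\hat\theta_0$. Then $0<\sigma<\eta/F_0\le\rho/2$. The perturbation flips the sign of exactly those $\theta_j$ with $j\notin J$, so the update is
$$\theta_0\mapsto\theta_0+\delta\hat F,\qquad z_j\mapsto z_j+\sigma\quad(j\in J),\qquad z_j\mapsto|z_j-\sigma|\quad(j\notin J).$$

This preserves the claims about $\theta_0$ and the $z_j$, and it increases $F$ by at most $\sigma$. If $F\ge1.5\,\theta_0$, then $\hat F\ge\theta_0\ge\hat\theta_0$, so $\theta_0$ increases by at least $\sigma$. Otherwise, $F+\sigma\le(1.5+\eta)\theta_0\le1.7\,\theta_0$. In both cases $F\le1.7\,\theta_0$ is preserved.

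**Step 2: The limit.** Let $Z$ be the running sum of the increments $\sigma$. If $Z$ were bounded, then $F$ and $\hat F/\hat\theta_0$ would be bounded. So would $\theta_0$, whose increments are $\sigma\hat F/\hat\theta_0$. This would bound $\sigma$ away from zero, a contradiction.

Hence $Z\to\infty$, $F=\|\mu_J\|^2Z+O(1)$ and $\theta_0\ge F/1.7\to\infty$. Since $\delta\hat F\le\eta/\hat\theta_0$, the ratio of the increments of $\theta_0^2$ and $Z^2$ satisfies
$$\frac{\hat F(2\theta_0+\delta\hat F)}{\hat\theta_0(2Z+\sigma)}\longrightarrow\|\mu_J\|^2.$$
The Stolz–Cesàro theorem gives $\theta_0/Z\to\|\mu_J\|$.

For $j\in J$, the sign of $\theta_j$ is fixed and $|\theta_j|/Z\to\mu_j$. For $j\notin J$, we have $\theta_j/Z\to0$. The direction therefore converges, with normalized margin $\|\mu_J\|/2$.

For GD, $\hat\theta=\theta$ and every $z_j$ increases by $\sigma$. The same argument with $J=\{1,\dots,d\}$ gives margin $1/2$. ∎
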